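# Exponential Ergodicity for Discrete Stochastic Processes without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin-like chain $x_{k+1}=x_k+\delta b(x_k)+\sqrt{2\delta}\,T_{\eta_k}(x_k)$ on $\mathbb R^d$. The coefficients are smooth with bounded derivatives, the drift is dissipative, and the noise is bounded and centered, with uniformly positive definite covariance. The noise may take only finitely many values, as it does for stochastic gradients on a finite data set. We prove that for every sufficiently small $\delta$ the chain has a unique invariant distribution and converges to it in $2$-Wasserstein distance at rate $e^{-\lambda\delta k}$. The constants do not depend on $\delta$, but are not explicit. We assume no convexity, contraction, noise density, bracket condition or sign of a Lyapunov exponent, and we exclude no exceptional coefficients or small step sizes. The main new fact is that the limiting stochastic flow always contracts in a matrix geometric mean, even when it is chaotic. Its proof uses the topology of $\mathbb R^d$, and the ergodic theorem is false on the circle.

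## 1 Introduction

A randomized algorithm run with a constant step size is a Markov chain, and its long-run behavior is usually described by its invariant distribution. This presupposes that there is only one such distribution and that the iterates approach it. The standard proofs need either a contraction or a noise with a density. A stochastic gradient method on a finite data set with a nonconvex loss has neither.

We consider the processes of Cheng, Bartlett and Jordan [11],
$$x_{k+1}=x_k+\delta b(x_k)+\sqrt{2\delta}\,T_{\eta_k}(x_k),\tag{1}$$
where the $\eta_k$ are i.i.d., $T_\eta$ is a centered random vector field, and typically $b=-\nabla U$. They compare the invariant distribution of (1) with that of a diffusion, assuming that $U$ is strongly convex and that (1) contracts Wasserstein distance. Their conclusion raises the problem of removing convexity. For nonconvex $U$, the law of $x_k$ is known to end up close to the invariant law of the diffusion [12]. That leaves open whether the chain converges at all, or has many invariant distributions lying close together.

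We settle this for smooth coefficients.

**Theorem 1 (Informal).** *Suppose that the coefficients are smooth with bounded derivatives, $b$ is dissipative, and $T_\eta$ is bounded with uniformly positive definite covariance. For every sufficiently small $\delta$, the chain (1) has a unique invariant distribution. From any starting point, its law is within $\epsilon$ of that distribution in $\mathcal W_2$ after $O(\delta^{-1}\log(1/\epsilon))$ steps.*

Diffusion approximation alone cannot prove this. On $\mathbb R/\mathbb Z$, the chain $x\mapsto x\pm\sqrt{2\delta}$ approximates Brownian motion, yet has infinitely many invariant distributions whenever $\sqrt{2\delta}$ is rational. Nor does the theorem come from an eventual Wasserstein contraction: Section 4.3 gives an example in which the $k$-step kernel expands $\mathcal W_1$ by a factor of at least $e^{\delta k/2}$.

The proof has three parts.

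1. If $J_t$ is the Jacobian of the limiting flow, then $\mathbb E\log(J_t^\top J_t)$ is negative definite for large $t$, in suitable coordinates. Otherwise the flow would preserve a foliation of a kind that $\mathbb R^d$ cannot carry.
2. This inequality forces the entropy of the chain to grow at all small scales. The chain therefore avoids every set of polynomially small volume.
3. The same inequality gives exponential convergence outside such a set of starting points.

## 2 Related Work

Ergodicity of constant step size algorithms is known under strong convexity [15], for Gaussian noise by coupling [16], and for nonconvex losses when the noise has a density component [27]. Shirokoff and Zaleski [26] treat finite data sets and nonconvex losses that are separable, using one-dimensional monotonicity. Cheng, Yin, Bartlett and Jordan [12] allow bounded, Lipschitz, uniformly elliptic noise and nonconvex $U$, and prove that the chain comes within $O(\delta^{1/8})$ of the diffusion's invariant law in $\mathcal W_1$. Our setting is essentially theirs, with more smoothness.

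The closest results concern random diffeomorphisms of compact manifolds. Brown and Rodriguez Hertz [10] classify hyperbolic stationary measures on surfaces. DeWitt and Dolgopyat [13] prove an essential spectral gap on Sobolev spaces of small order for volume-preserving systems that expand covectors on average. See [14] for ergodicity and [4] for a dissipative extension. Bénard and Zhang [6] prove uniqueness of the non-atomic stationary measure, and equidistribution outside finite invariant sets. They assume gap, pinching and ergodicity conditions, and closeness to a volume-preserving system. These works impose hypotheses on the derivative cocycle. We derive the property we need from ellipticity and dissipativity.

Several ideas are borrowed. Gaining dimension and then using a spectral estimate is the strategy of work in homogeneous dynamics [9, 5]. Averaging entropy over scales follows Hochman [18]. Appendix B adapts the symbol computation of [13]. The proof of Theorem 3 combines:

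- a minimization in the style of Kempf–Ness [20] and Barthe [2];
- Miyaoka's slope argument for integrability [24];
- Molino's theory of transversally complete foliations [25];
- the Borel–Serre argument on fibrations of Euclidean space [8];
- Baxendale's volume inequality [3].

## 3 Definitions and Assumptions

Let $F_\eta(x)=x+\delta b(x)+\sqrt{2\delta}\,T_\eta(x)$ and $P\varphi=\mathbb E[\varphi\circ F_\eta]$. Let $p_k$ be the law of $x_k$.

**Assumption 1.** The drift $b$ is $C^\infty$, and each of its derivatives of order at least one is bounded. There are $m,K_0>0$ with $\langle b(x),x\rangle\le K_0-m|x|^2$ for all $x$.

**Assumption 2.** The field $T_\eta$ is $C^\infty$. It and each of its derivatives are bounded uniformly in $(\eta,x)$. For some $m'>0$ and all $x$,
$$\mathbb E\,T_\eta(x)=0,\qquad \mathbb E\,T_\eta(x)T_\eta(x)^\top\succeq m'I .$$

Expand $T_\eta(x)=\sum_{j\ge1}e_j(\eta)\sigma_j(x)$ in a finite or countable orthonormal system $(e_j)$. For each $i\ge0$, the sum $\sum_j\|D^i\sigma_j\|^2$ is bounded. The limiting diffusion is
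$$dX_t=b(X_t)\,dt+\sqrt2\sum_j\sigma_j(X_t)\,dB^j_t .\tag{2}$$
Its Stratonovich drift $\sigma_0=b-\sum_jD\sigma_j\,\sigma_j$ is again dissipative.

Let $f^0_t$ be the stochastic flow of smooth diffeomorphisms generated by (2) [22, Chapter 4], and put $J_t=Df_t^0$. For integer $t$, let $f_t^\delta$ be the composition of $t\lfloor1/\delta\rfloor$ independent maps $F_\eta$. We always take $\delta$ small enough that these are diffeomorphisms. For $\delta\ge0$, put $Q_\delta\varphi=\mathbb E[\varphi\circ f_1^\delta]$.

### 3.1 Basic Notation

We write
$$V(x)=(1+|x|^2)^{1/2},\qquad w=V^{-d-1},\qquad \|\varphi\|_V=\|\varphi/V\|_\infty .$$
For a linear map $A$ between inner product spaces, $|A|=(A^*A)^{1/2}$ and $\|A\|$ is the operator norm. A *cell of level $u$* is a cube of the grid $e^{-u}\mathbb Z^d$. The positive constants $C,c$ may change from line to line. They depend only on the coefficients unless we say otherwise.

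### 3.2 Standard Facts

**Lemma 1.** *The following hold uniformly for small $\delta$.*

(a) *For some $a_0>0$ and every deterministic $x_0$, we have $\mathbb E e^{a_0|x_k|^2}\le C\exp(a_0e^{-c\delta k}|x_0|^2)$. Hence $\mathbb EV(x_k)^p\le C_p(1+e^{-c\delta k}|x_0|)^p$. The same bounds hold for (2).*

(b) *For $i,p\ge1$ and $\delta\ge0$, we have $\sup_x\mathbb E\big[\|Df_t^\delta(x)^{-1}\|^p+\|D^if_t^\delta(x)\|^p\big]\le C_{i,p}e^{C_{i,p}t}$.*

(c) *As $\delta\to0$, $f^\delta_t\to f^0_t$ in law in $C^\infty_{\rm loc}$.*

(d) *The time-one transition density of (2) is uniformly bounded. The diffusion has a unique invariant law $p^*$, with a smooth positive density, and $\|Q_0^t\varphi-p^*(\varphi)\|_V\le Ce^{-ct}\|\varphi\|_V$.*

**Proof.** For $a\le a_0$, Hoeffding's lemma gives $\mathbb Ee^{a|F_\eta(x)|^2}\le\exp(a(1-c\delta)|x|^2+Ca\delta)$. Iterating gives (a).

Both $DF_\eta$ and its inverse have the form $I+\sqrt\delta\,\xi+O(\delta)$, with $\xi$ bounded and centered. The higher derivatives have this form without the $I$. Burkholder's and Gronwall's inequalities give (b) by induction on $i$.

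These bounds and Sobolev embedding give tightness in (c). The classical diffusion approximation, applied to the $n$-point motions, identifies the limit.

The density bound in (d) follows from the Gaussian estimates of [23]. The rest is elliptic regularity and Harris' theorem. ∎

## 4 Main Results and Discussion

### 4.1 Exponential Ergodicity

**Theorem 2.** *Under Assumptions 1 and 2 there are $\delta_0,C,\lambda>0$ such that, for every $0<\delta\le\delta_0$, the chain (1) has exactly one invariant distribution $\hat p$. For every initial law with finite second moment and every $k\ge0$,*
$$\mathcal W_2(p_k,\hat p)\le C\,(1+\mathbb E|x_0|^2)^{1/2}\,e^{-\lambda\delta k}.$$
*Moreover, $\mathcal W_2(\hat p,p^*)\to0$ as $\delta\to0$.*

**Remark 1.** The exponent has the optimal order in $\delta$. When $b(x)=-x$, the mean of $x_k$ is $(1-\delta)^k\mathbb Ex_0$.

**Remark 2.** Total variation cannot replace $\mathcal W_2$. Suppose $\eta$ takes finitely many values, and fix $x$. For all but countably many $y$, the chains started at $x$ and $y$ never visit a common point.

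### 4.2 Contraction in the Geometric Mean

The usual contraction conditions are $\mathbb E|J_t|^2\prec I$ and $\mathbb E\log\|J_t\|<0$. Both can fail under our assumptions. The following weaker condition always holds.

**Theorem 3.** *Under Assumptions 1 and 2 there is $c_0>0$ such that, for almost every $x$, some invertible rational matrix $G$ satisfies*
$$\lim_{t\to\infty}\frac1t\,\mathbb E\log\big|J_t(x)G^{-1}\big|\prec-2c_0I .$$

The logarithm is the matrix logarithm. We use the theorem in the following form. For every $\epsilon>0$ there is a finite set $\mathcal G$ of invertible matrices such that the open set
$$O_t=\big\{x:\ \mathbb E\log|J_t(x)G^{-1}|\prec-2c_0tI\ \text{ for some }G\in\mathcal G\big\}\tag{3}$$
has $p^*(O_t)>1-\epsilon$ for all large $t$.

### 4.3 A Motivating Example

Let $h_1,\dots,h_n$ be functions that sum to zero. Stochastic gradient descent with step $\delta$ on the losses $U-\sqrt{2/\delta}\,h_i$ is the chain (1) with $b=-\nabla U$ and $T_i=\nabla h_i$. As in [12], the noise level stays fixed when $\delta$ decreases. Theorem 2 covers every such problem that satisfies our two assumptions, whatever its local minima. The scaling matters: if the individual losses stay fixed, there can be several invariant distributions for all small $\delta$ [26].

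Even when $p^*$ is the standard Gaussian, the chain need not contract.

**Proposition 4.** *Let $d\ge8$, $b(x)=-x$ and $T_\eta(x)=\sqrt2\,\xi\cos(\langle\xi,x\rangle+\phi)$, where $\eta=(\xi,\phi)$ is uniform on $\{\pm1\}^d\times\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. Then Assumptions 1 and 2 hold and $p^*=N(0,I)$. For all small $\delta$ and all $k$,*
$$\sup_{x\ne y}\frac{\mathcal W_1(P^k(x,\cdot),P^k(y,\cdot))}{|x-y|}\ge e^{\delta k/2}.$$

**Proof.** The covariance of $T_\eta(x)$ is $I$, which gives the first claims. For a unit vector $v$, Taylor expansion gives, uniformly in $x$,
$$\mathbb E\log|DF_\eta(x)v|=\delta\big(d-1-2\mathbb E\langle\xi,v\rangle^4\big)+O(\delta^{3/2})\ge\delta/2,$$
because $\mathbb E\langle\xi,v\rangle^4\le3$. So the $k$-step map $f$ satisfies $\mathbb E|Df(x)v|\ge e^{\delta k/2}$.

There are finitely many possible maps $f$, all analytic. Choose $x$ at which distinct maps take distinct values. For $y$ close to $x$, testing against the distance to the support of $P^k(x,\cdot)$ gives $\mathcal W_1\ge\mathbb E|f(y)-f(x)|$. Let $y\to x$ along $v$. ∎

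## 5 Proof of Main Theorems

### 5.1 Proof of Exponential Ergodicity

We use two consequences of Theorem 3, proved in Appendices B and C.

**Lemma 2.** *There are $C,c_1>0$ such that the following holds for all small $\delta$. If $|\varphi|\le1$, $\varphi$ is $1$-Lipschitz and $t\in\mathbb N$, then*
$$\inf_{a\in\mathbb R}\|w\,(Q_\delta^t\varphi-a)\|_{L^2}\le Ce^{-c_1t}.$$

**Lemma 3.** *For every $\gamma\in(0,1)$ there are $K,c>0$ such that the following holds for all sufficiently small $\delta$. Let $u\ge K$, $k\ge Ku/\delta$ and $|x_0|\le e^u$. If $A$ is a union of at most $e^{(d-\gamma)u}$ cells of level $u$, then $\mathbb P(x_k\in A)\le e^{-cu}$.*

**Proof of Theorem 2.** The chain is Feller, so Lemma 1(a) yields an invariant law. The same lemma, with truncation, shows that every invariant law $\hat p$ has $\int e^{a_0|x|^2}d\hat p\le C$. We may assume that $\delta k$ is large.

Take $\varphi$ as in Lemma 2. Put $t=\lfloor c_2\delta k\rfloor$, with $c_2$ to be chosen, and $\psi=Q_\delta^t\varphi$. Let $a\in[-1,1]$ attain the infimum in Lemma 2. By Lemma 1(b), $\psi$ is $e^{C_1t}$-Lipschitz for some $C_1$. Set
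$$u=(C_1+c_1)t,\qquad\gamma=c_1/(C_1+c_1).$$
Let $A$ be the union of the cells of level $u$ that meet
$$\{y:\ |y|\le t,\ |\psi(y)-a|>2e^{-c_1t/4}\}.$$
On each cell $\psi$ varies by at most $\sqrt d\,e^{-c_1t}$, so $|\psi-a|>e^{-c_1t/4}$ throughout $A$. Lemma 2 gives
$$\operatorname{vol}(A)\le Ct^{2d+2}e^{-3c_1t/2}\le e^{-\gamma u}.$$

Let $j=k-t\lfloor1/\delta\rfloor$. If $c_2$ is small enough, Lemma 3 applies at time $j$, and Lemma 1(a) gives $\mathbb P(|x_j|>t)\le Ce^{-a_0t^2}$ whenever $|x_0|\le e^u$. Since $P^k\varphi=P^j\psi$, we obtain
$$|P^k\varphi(x)-a|\le Ce^{-c\delta k}\qquad(|x|\le e^u).$$
Integrating against $\hat p$ shows that $a$ can be replaced by $\hat p(\varphi)$. Taking $x=0$ and $k\to\infty$ proves uniqueness.

For $|x|\le e^u$, Kantorovich duality now gives a coupling $(X,Y)$ of $P^k(x,\cdot)$ and $\hat p$ with $\mathbb E(|X-Y|\wedge1)\le Ce^{-c\delta k}$. Hence
$$\mathbb E|X-Y|^2\le\big(\mathbb E(|X-Y|\wedge1)\big)^{1/2}\big(\mathbb E(1+|X-Y|)^4\big)^{1/2}\le CV(x)^2e^{-c\delta k}.$$
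For $|x|>e^u$, the same bound holds for any coupling by Lemma 1(a). Integrating over the initial law proves the rate.

Finally, start from $p^*$ and take $k=t\lfloor1/\delta\rfloor$ with $t$ fixed. Lemma 1(a,c) gives $\limsup_{\delta\to0}\mathcal W_2(\hat p,p^*)\le Ce^{-\lambda t}$. Let $t\to\infty$. ∎

### 5.2 Proof of Contraction in the Geometric Mean

**Proof of Theorem 3.** Only the diffusion appears here, and we write $X_t=f_t^0(x)$. Lemmas 4–7 are in Appendix A.

*Step 1: the degree of a subspace.* By the multiplicative ergodic theorem [1], there are constants $\lambda_1<\dots<\lambda_r$ with the following property. For almost every $x$ there is a random flag $0=E_0\subset\dots\subset E_r=\mathbb R^d$, of fixed dimensions, such that almost surely and uniformly in $v$,
$$|J_tv|=e^{o(t)}\sum_ie^{\lambda_it}\operatorname{dist}(v,E_{i-1}).$$
Give a subspace $W$ an inner product $g$, and write $\Pi^g$ for $g$-orthogonal projections in $W$. On $W$, the distances to $E_i$ and to $E_i\cap W$ are comparable. Operator monotonicity of the logarithm therefore gives
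$$\frac1t\log\big|J_t|_{(W,g)}\big|\longrightarrow\Lambda_{W,g}:=\lambda_rI-\sum_{i<r}(\lambda_{i+1}-\lambda_i)\Pi^g_{E_i\cap W}.\tag{4}$$
The convergence is almost sure, and holds in $L^1$ by Lemma 1(b).

Let $\mu_x=\sum_{i<r}(\lambda_{i+1}-\lambda_i)\operatorname{Law}(E_i)$. The expected growth rate of volume on $W$ is
$$\deg_xW:=\mathbb E\operatorname{tr}\Lambda_{W,g}=\lambda_r\dim W-\int\dim(E\cap W)\,\mu_x(dE).$$
This function is bounded and lower semicontinuous in $W$. It satisfies
$$\deg_x(W+W')+\deg_x(W\cap W')\le\deg_xW+\deg_xW',\tag{5}$$
and, by the Markov property,
$$\deg_xW=\mathbb E\deg_{X_t}(J_tW).\tag{6}$$
Lemma 4, applied to the subspaces $E\cap W$, gives the following for $\kappa>0$:
$$\deg_xW-\deg_xW'\le-\kappa\dim(W/W')\ \text{ for all }W'\subset W\quad\Longrightarrow\quad\mathbb E\Lambda_{W,g}\preceq-\tfrac\kappa2I\ \text{ for some }g.\tag{7}$$

*Step 2: an invariant subspace.* The function $\deg_x$ attains its minimum. By (5), the intersection of two minimizers is a minimizer. So there is a smallest minimizer $W(x)$, and it is Lebesgue measurable in $x$ by measurable selection.

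By (6), $\min\deg_x\ge\mathbb E\min\deg_{X_t}$. The two sides have the same $p^*$-integral, so they agree almost everywhere. Thus $J_tW(x)$ is almost surely a minimizer at $X_t$, and contains $W(X_t)$. The expected dimensions agree by stationarity, so
$$J_tW(x)=W(X_t)\quad\text{almost surely, for each $t$ and almost every }x.\tag{8}$$
By Lemma 5, $W$ is a smooth distribution after modification on a null set.

*Step 3: $W$ is integrable.* Let $\mathcal L_x:\bigwedge^2W(x)\to\mathbb R^d/W(x)$ be the map induced by the Lie bracket. It is bounded in $x$ by Lemma 5, and it intertwines the maps induced by $J_t$.

Suppose that $\mathcal L_x\neq0$ at a typical $x$. Every proper subspace of $W=W(x)$ has strictly larger degree. By semicontinuity and compactness, the hypothesis of (7) holds for some $\kappa>0$. Choose $g$ with $\mathbb E\Lambda_{W,g}\prec0$.

Let $A_t=\bigwedge^2(J_t|_W)$, with the inner product induced by $g$ on its domain. Then $t^{-1}\mathbb E\log|A_t|$ tends to the restriction of $\mathbb E\Lambda_{W,g}\otimes I+I\otimes\mathbb E\Lambda_{W,g}$, which is negative definite.

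Let $S=(\ker\mathcal L_x)^\perp$. By the Schur complement formula, the map induced by $A_t$ modulo $\ker\mathcal L_x$ has log-Jacobian
$$-\tfrac12\log\det\big(\Pi_S|A_t|^{-2}|_S\big)\le\operatorname{tr}\big(\Pi_S\log|A_t|\big).$$
The inequality is Jensen's, applied to each vector of an eigenbasis of the compression to $S$.

Define $W'\supset W$ by $W'/W=\operatorname{im}\mathcal L_x$. Since $\mathcal L$ is bounded and intertwines, the log-Jacobian of $J_t$ on $W'/W$ obeys the same bound, up to a constant independent of $t$. Take expectations, divide by $t$ and let $t\to\infty$. We get $\deg_xW'<\deg_xW$, a contradiction. So $\mathcal L=0$, and $W$ is integrable by Frobenius' theorem.

*Step 4: $W=\mathbb R^d$.* Let $\rho_t(x)$ be the Jacobian of $J_t:\mathbb R^d/W(x)\to\mathbb R^d/W(X_t)$. Its logarithm is an additive cocycle, so
$$\int\mathbb E\log\rho_t\,dp^*=t\int\big(\deg_x\mathbb R^d-\deg_xW(x)\big)\,dp^*\ge0 .$$
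By Lemma 7, this forces $W=\mathbb R^d$.

It follows that
$$\kappa(x)=\min_{W'\ne\mathbb R^d}\frac{\deg_xW'-\deg_x\mathbb R^d}{d-\dim W'}$$
is positive almost everywhere. By (6), $\kappa\ge Q_0\kappa$. Stationarity gives equality almost everywhere, so $\kappa$ is almost everywhere constant by Lemma 1(d).

Apply (7) and (4) with $W=\mathbb R^d$, and write $g=G^\top G$. This proves the theorem with $c_0=\kappa/5$. The limit in (4) is continuous in $g$, so $G$ may be taken rational. ∎

## 6 Conclusion and Future Directions

For smooth coefficients on $\mathbb R^d$ and bounded noise, the ellipticity and dissipativity that make the diffusion (2) exponentially ergodic do the same for (1) at every small step size.

Our constants come from ergodic and compactness arguments. We obtain no explicit bound on $\delta_0$, $C$ or $\lambda$, and in particular no dimension dependence. Finding such bounds is open. So is the case of degenerate covariance, which includes models with more parameters than data points.

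## References

1. L. Arnold. *Random Dynamical Systems*. Springer, 1998.
2. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
3. P. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields*, 1989.
4. S. Ben Ovadia. Thermodynamic formalism out of equilibrium, Part II. arXiv:2609.12068.
5. T. Bénard, W. He. Multislicing and effective equidistribution for random walks on some homogeneous spaces. Preprint, 2024.
6. T. Bénard, Z. Zhang. Rigidity and equidistribution of random walks by diffeomorphisms near the conservative regime. arXiv:2605.27008.
7. F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*, 2005.
8. A. Borel, J.-P. Serre. Impossibilité de fibrer un espace euclidien par des fibres compactes. *C. R. Acad. Sci. Paris*, 1950.
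9. J. Bourgain, A. Furman, E. Lindenstrauss, S. Mozes. Stationary measures and equidistribution for orbits of nonabelian semigroups on the torus. *J. Amer. Math. Soc.*, 2011.
10. A. Brown, F. Rodriguez Hertz. Measure rigidity for random dynamics on surfaces and related skew products. *J. Amer. Math. Soc.*, 2017.
11. X. Cheng, P. Bartlett, M. Jordan. Quantitative weak convergence for discrete stochastic processes. arXiv:1902.00832.
12. X. Cheng, D. Yin, P. Bartlett, M. Jordan. Stochastic gradient and Langevin processes. *ICML*, 2020.
13. J. DeWitt, D. Dolgopyat. Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.
14. J. DeWitt, D. Dolgopyat, Z. Zhang. Ergodicity of (co)expanding on average random dynamical systems. arXiv:2605.21199.
15. A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
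16. A. Eberle, M. Majka. Quantitative contraction rates for Markov chains on general state spaces. *Electron. J. Probab.*, 2019.
17. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.
18. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 2014.
19. L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.
20. G. Kempf, L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Springer, 1979.
21. J. Kohn, L. Nirenberg. An algebra of pseudo-differential operators. *Comm. Pure Appl. Math.*, 1965.
22. H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge, 1990.
23. S. Menozzi, A. Pesce, X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations*, 2021.
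24. Y. Miyaoka. Deformations of a morphism along a foliation and applications. *Proc. Sympos. Pure Math.* 46, 1987.
25. P. Molino. Étude des feuilletages transversalement complets et applications. *Ann. Sci. École Norm. Sup.*, 1977.
26. D. Shirokoff, P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.
27. L. Yu, K. Balasubramanian, S. Volgushev, M. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. *NeurIPS*, 2021.

## A Auxiliary Lemmas for Section 5.2

**Lemma 4.** *Let $\mu$ be a finite measure on the subspaces of $\mathbb R^n$. Suppose that for every subspace $W$,*
$$\int\dim\big((E+W)/W\big)\,\mu(dE)\ge\alpha\,(n-\dim W).$$
*Then for every $\alpha'<\alpha$ there is an inner product $g$ with $\int\Pi_E^g\,\mu(dE)\succeq\alpha'I$.*

**Proof.** On the set $\{g\succeq I\}$, consider
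$$\Psi(g)=\int\log\det(g|_E)\,\mu(dE)-\alpha'\log\det g,$$
with determinants taken in Euclidean orthonormal bases. We first show that $\Psi$ attains its minimum.

Suppose that $t_k=\log\det g_k\to\infty$. Along a subsequence, the eigenbases of $g_k$ converge to an orthonormal basis $(e_i)$. The eigenvalues of $t_k^{-1}\log g_k$ converge to numbers $a_1\ge\dots\ge a_n\ge a_{n+1}:=0$ whose sum is $1$.

Let $r_j(E)$ be the rank of the first $j$ coordinates on $E$. The Plücker coordinate of $E$ indexed by $\{j:r_j>r_{j-1}\}$ is nonzero. The Cauchy–Binet formula therefore gives
$$\liminf_k t_k^{-1}\log\det(g_k|_E)\ge\sum_j(a_j-a_{j+1})\,r_j(E).$$
By hypothesis, $\int r_j\,d\mu\ge\alpha j$. The integrands are nonnegative, so Fatou's lemma gives $\liminf\Psi(g_k)/t_k\ge\alpha-\alpha'>0$. Hence $\Psi$ has a minimizer $g$.

For any vector $v$, differentiate $\Psi$ at $g$ in the admissible direction $g(\cdot,v)g(\cdot,v)$. This gives $\int|\Pi^g_Ev|_g^2\,d\mu\ge\alpha'|v|_g^2$. ∎

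For $\mathbf c\in\ell^2$, write $\sigma_{\mathbf c}=\sum_{j\ge1}\mathbf c_j\sigma_j$. These fields are complete and span every tangent space. We identify a subspace with its orthogonal projection $\Pi$.

**Lemma 5.** *A measurable field of subspaces satisfying (8) agrees almost everywhere with a smooth field whose derivative is bounded. The smooth field is invariant under the flows of $\sigma_0$ and of all $\sigma_{\mathbf c}$, and almost surely under $f_t^0$.*

**Proof.** A vector field $Z$ moves subspaces with velocity
$$R_Z(y,\Pi)=(I-\Pi)\,DZ(y)\,\Pi+\Pi\,DZ(y)^\top(I-\Pi).$$
For a smooth compactly supported function $\varphi(y,\Pi)$, put
$$\hat Z\varphi=Z\cdot\nabla_y\varphi+R_Z\cdot\nabla_\Pi\varphi+\varphi\operatorname{div}Z,\qquad N_t[\varphi](x)=\varphi(X_t,J_tW(x))\det J_t .$$
With $\mathcal A=\hat\sigma_0+\sum_{j\ge1}\hat\sigma_j^2$, Itô's formula reads
$$dN_t[\varphi]=N_t[\mathcal A\varphi]\,dt+\sqrt2\sum_{j\ge1}N_t[\hat\sigma_j\varphi]\,dB^j_t .$$
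By (8) and a change of variables, $\int N_t[\varphi]\,dx$ almost surely equals the constant $\nu(\varphi):=\int\varphi(y,W(y))\,dy$. The same identity for $|\varphi|$ justifies the uses of Fubini's theorem below.

Take expectations in Itô's formula and integrate in $x$. This gives $\nu(\mathcal A\varphi)=0$. Doing the same after multiplying by $B^j_t$ gives $\nu(\hat\sigma_j\varphi)=0$. Applying the second identity to $\hat\sigma_j\varphi$, we also get $\nu(\hat\sigma_0\varphi)=0$.

Now take $\varphi(y,\Pi)=\varphi_0(y)\Pi$, entry by entry. The projection $\Pi(y)$ onto $W(y)$ then satisfies, in the sense of distributions,
$$\sigma_j\cdot\nabla\Pi=R_{\sigma_j}(y,\Pi)\qquad(j\ge0).$$
By uniform ellipticity, $\nabla\Pi$ is a bounded smooth function of $(y,\Pi)$. So $\Pi$ is Lipschitz, and then smooth by bootstrapping. The displayed equations express invariance under the deterministic flows. Identity (8) extends to all $x$ by continuity. ∎

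The next lemma is a special case of Molino's structure theory [25], combined with the argument of [8]. We include a proof.

**Lemma 6.** *Let $W$ be a smooth integrable distribution on $\mathbb R^d$, of positive codimension, that is invariant under the flows of all $\sigma_{\mathbf c}$. Then its leaves are the fibers of a smooth fiber bundle $\pi:\mathbb R^d\to\mathcal B$ over a noncompact manifold.*

**Proof.** Call a smooth function *basic* if it is constant on leaves. The flows of the $\sigma_{\mathbf c}$ generate a transitive group that preserves the basic functions. So the differentials of basic functions span a space of constant dimension $n$. Also, $\sigma_{\mathbf c}h$ is basic whenever $h$ is. Identify two points when all basic functions agree at them, and let $\pi:\mathbb R^d\to\mathcal B$ be the quotient map.

*The map $\pi$ is a fiber bundle.* Fix a class $\mathcal F$ and a point $x\in\mathcal F$. Choose basic functions $h=(h_1,\dots,h_n)$, and fields $Z_1,\dots,Z_n$ among the $\sigma_{\mathbf c}$, such that $(Z_ih_j(x))$ is the identity matrix. Its entries are basic, so it is the identity on all of $\mathcal F$. Near each point of $\mathcal F$, every basic function is a function of $h$. Hence $\mathcal F$ is a closed submanifold of codimension $n$.

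Let $\Psi_s$ be the composition of the flows of the $Z_i$ for times $s_i$. It permutes the classes, and $h(\Psi_sy)=h(\Psi_sx)$ for $y\in\mathcal F$. The map $s\mapsto h(\Psi_sx)$ is a diffeomorphism near $0$. So for $s$ in a small ball, $(s,y)\mapsto\Psi_sy$ is a diffeomorphism onto an open union of classes. These maps are local trivializations. The base is Hausdorff because basic functions separate classes.

The trivializations preserve leaves. Using a bump function in $s$, any smooth function on $\mathcal F$ that is constant on leaves extends to a basic function. Consequently,
$$\text{every smooth function on $\mathcal F$ that is constant on leaves is constant.}\tag{9}$$
In particular, $\mathcal F$ is connected.

*Topology of the base and fiber.* The homotopy sequence shows that $\mathcal B$ is simply connected. Over any field, let $p$ and $q$ be the top degrees in which $\mathcal B$ and $\mathcal F$ have nonzero homology. The term $H_p(\mathcal B)\otimes H_q(\mathcal F)$ survives in the Serre spectral sequence. Since $\mathbb R^d$ is contractible, $p=q=0$.

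Thus $\mathcal B$ is acyclic and simply connected, hence contractible. It follows that $\pi_1(\mathcal F)=\pi_2(\mathcal B)=0$, and that $\mathcal B$ is noncompact if $n>0$.

*Each fiber is one leaf.* The space $K_y=\{\mathbf c:\sigma_{\mathbf c}(y)\in W(y)\}$ is constant along leaves, because the fields preserve the foliation. The matrix entries of the orthogonal projection onto $K_y$ are smooth in $y$, and so are basic. Hence $K_y$ is constant on $\mathcal F$.

A field $\sigma_{\mathbf c}$ that is tangent to $\mathcal F$ at $x$ is tangent to it everywhere, since $\sigma_{\mathbf c}h$ is basic. Choose such fields $Y_1,\dots,Y_l$ forming a basis of $T_x\mathcal F/W(x)$. As $K_y$ is constant, they form a basis at every point of $\mathcal F$.

The coefficients of $[Y_i,Y_j]$ modulo $W$ in this basis are constant on leaves, hence constant by (9). The dual one-forms therefore satisfy the Maurer–Cartan equations of an $l$-dimensional Lie algebra. Since $\mathcal F$ is simply connected, they integrate to a submersion from $\mathcal F$ to an $l$-dimensional Lie group, and this submersion is constant on leaves. By (9), $l=0$. So $\mathcal F$ is a leaf and $n=\operatorname{codim}W>0$. ∎

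**Lemma 7.** *Suppose that the distribution of Lemma 5 is integrable and has positive codimension. Then its transverse Jacobian satisfies $\int\mathbb E\log\rho_t\,dp^*<0$ for every $t>0$.*

**Proof.** Take $\pi$ from Lemma 6. The flow $f_t^0$ and the fields $\sigma_j$ descend to $\mathcal B$, as $\bar f_t$ and $\bar\sigma_j$. The measure $\bar p=\pi_*p^*$ is equivalent to volume on $\mathcal B$.

Let $L_t(x)$ be the Jacobian of $\bar f_t$ with respect to $\bar p$, evaluated at $\pi(x)$. Then $\int L_t\,dp^*=1$. For some measurable function $h$, finite almost everywhere,
$$\log L_t(x)=\log\rho_t(x)+h(X_t)-h(x).$$
Let $x\sim p^*$. The positive part of $h(X_t)-h(x)$ is integrable, because $(\log L_t)^+$ and $\log\rho_t$ are. Truncating $h$ and using stationarity and monotone convergence shows that this difference has mean zero. So $\mathbb E\log\rho_t=\mathbb E\log L_t\le0$ by Jensen's inequality.

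The left side is linear in $t$. If it vanishes, then $L_t=1$, so $\bar f_t$ almost surely preserves $\bar p$ for each $t$. The Itô argument of Lemma 5, applied to $\int\varphi\circ\bar f_t\,d\bar p$, gives $\int\bar\sigma_0\varphi\,d\bar p=0$ for all $\varphi\in C_c^\infty(\mathcal B)$. Hence the flow of $\bar\sigma_0$ preserves $\bar p$.

But $\sigma_0$ is dissipative, so all its orbits eventually stay in one closed ball. Thus $\bar p$ is carried by the compact image of that ball. This is impossible, because $\bar p$ has full support and $\mathcal B$ is noncompact. ∎

## B Proof of Lemma 2

**Lemma 8.** *There are $s\in(0,1)$ and $t_0\in\mathbb N$ such that*
$$\mathbb E\,|J_t(x)^{-\top}\theta|^{-2s}\le CV(x)e^{-ct}\qquad(t\in t_0\mathbb N,\ |\theta|=1).$$

**Proof.** For a unit vector $\theta$, Jensen's inequality gives $\log|A^{-\top}\theta|\ge-\theta^\top(\log|A|)\theta$. So on the set $O_t$ of (3), $\mathbb E\log|J_t^{-\top}\theta|\ge2c_0t-C_{\mathcal G}$. At every point, this expectation is at least $-Ct$.

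Choose $\epsilon$ small and then $t_0$ large. The bounded function
$$h(x)=-\inf_\theta\mathbb E\log|J_{t_0}(x)^{-\top}\theta|$$
then has $p^*(h)<0$. By Lemma 1(b), $\mathbb E|J_{t_0}^{-\top}\theta|^{-4s}\le e^{4sh(x)+Cs^2}$ for $s\le1$.

Put $\Sigma_n=\sum_{i<n}(4sh(X_{it_0})+Cs^2)$. Then $|J_{nt_0}^{-\top}\theta|^{-4s}e^{-\Sigma_n}$ is a supermartingale. By Cauchy–Schwarz,
$$\mathbb E|J_{nt_0}^{-\top}\theta|^{-2s}\le(\mathbb Ee^{\Sigma_n})^{1/2}.$$
By Lemma 1(d), $1$ is a simple, isolated, dominant eigenvalue of $Q_0^{t_0}$ in the $V$-norm. So $e^{4sh}Q_0^{t_0}$ has spectral radius $1+4sp^*(h)+O(s^2)$. For small $s$, this gives $\mathbb Ee^{\Sigma_n}\le CV(x)e^{-cn}$. ∎

Fix this $s$. Let $\mathcal D=(1-\Delta)^{s/2}$, and let $\mathcal H$ be the space with norm $\|\varphi\|_{\mathcal H}=\|\mathcal D(w\varphi)\|_{L^2}$.

**Lemma 9.** *There is $C_2\ge1$ with $\|Q_\delta\|_{\mathcal H}\le C_2$ for all small $\delta\ge0$.*

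**Proof.** Fix $y$, and put $y'=(\mathrm{id}+\delta b)^{-1}(y)$ and $x=F_\eta^{-1}(y)$. Then
$$x=y'-\sqrt{2\delta}\,T_\eta(y')+O(\delta),\qquad w(y')=(1+O(\delta))\,w(y).$$
In the expansion of $w(x)^2/\det DF_\eta(x)$ about $y'$, the terms of order $\sqrt\delta$ have mean zero. So its expectation is at most $(1+C\delta)w(y)^2$.

Changing variables and iterating gives $\int(Q_\delta g)\,w^2\le C\int g\,w^2$ for $g\ge0$. This passes to the limit $\delta=0$. Also, $|Q_\delta\varphi|^2\le Q_\delta|\varphi|^2$ and $|\nabla Q_\delta\varphi|^2\le CQ_\delta|\nabla\varphi|^2$. Hence $Q_\delta$ is uniformly bounded on the weighted $L^2$ and $H^1$ spaces, and interpolation gives the claim. ∎

For $\vartheta\in(0,1)$, let $\mathcal X$ be the real interpolation space with norm
$$\|\varphi\|_{\mathcal X}=\sup_{r>0}\ r^{-\vartheta}\inf_{\varphi=\varphi_0+\varphi_1}\big(\|\varphi_0\|_V+r\|\varphi_1\|_{\mathcal H}\big).$$
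Then $\|w\varphi\|_{L^2}\le C\|\varphi\|_{\mathcal X}$. For both functions and linear operators,
$$\|\cdot\|_{\mathcal X}\le\|\cdot\|_V^{1-\vartheta}\,\|\cdot\|_{\mathcal H}^\vartheta.\tag{10}$$

Let $\psi_\varrho$ be a smooth even mollifier supported in the ball of radius $\varrho\le1$. Put $S\varphi=w^{-1}\,\psi_\varrho*(w\varphi)$ and $\bar S=I-S$. Both operators are bounded in the $V$-norm and on $\mathcal H$, uniformly in $\varrho$.

**Lemma 10.** *There are $\tau\in\mathbb N$, $\varrho>0$ and an arbitrarily small $\vartheta>0$ such that $\|\bar SQ_\delta^\tau\|_{\mathcal X}\le\frac12$ for all small $\delta$.*

**Proof.** Fix a large $R$. Then take $\tau\in t_0\mathbb N$ large in terms of $R$, and write $f=f_\tau^\delta$. Let $\chi_0$ be a smooth compactly supported cutoff that equals $1$ on $\{|x|\le R\}$. Put $\chi(x)=\chi_0(x)\chi_0(f(x))$.

Define
$$U_fg=(\det Df)^{1/2}\,g\circ f,\qquad r_f=\big(\chi\,(\det Df)^{-1/2}\big)\circ f^{-1}.$$
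The operator $U_f$ is unitary on $L^2$. Let $A_f$ be the standard quantization of the following symbol, cut off near $\xi=0$:
$$a_f(x,\xi)=\chi(x)\,\frac{w(x)}{w(f(x))}\,\frac{|\xi|^s}{|Df(x)^{-\top}\xi|^s}.$$
Identify $\mathcal H$ with $L^2$ through $\varphi\mapsto\mathcal D(w\varphi)$. By the composition and change-of-variables rules for pseudodifferential operators [19, §18.1], the operator $\varphi\mapsto\chi^2\,\varphi\circ f$ becomes
$$A_fU_fr_f+K_f,$$
where $K_f:L^2\to H^1$ is bounded, locally uniformly in $f$. The operator $A_f$ and the function $r_f$ depend continuously on $f$, in operator norm and supremum norm respectively.

By tightness, there is a continuous function $\zeta(f)\in[0,1]$ with $\mathbb E\zeta(f_\tau^0)>1-1/R$, on whose support $A_f$, $r_f$ and $K_f$ are uniformly bounded. Split the transition operator as
$$Q_\delta^\tau=Q_{\rm g}+Q_{\rm b},\qquad Q_{\rm g}\varphi=\mathbb E[\zeta(f)\,\chi^2\,\varphi\circ f].$$

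*The operator $Q_{\rm b}$.* It is positive. For $|x|\le R$ and small $\delta$, we have $Q_{\rm b}1(x)\le C/R$. For $|x|>R$, we have $Q_\delta^\tau V(x)\le CV(x)/R$. Cauchy–Schwarz and Lemma 1(a) give
$$\|Q_{\rm b}\|_V\le CR^{-1/2}.\tag{11}$$

*The operator $Q_{\rm g}$.* Under our identification, $\bar S$ is $I-\psi_\varrho*$. So the terms $K_f$ contribute $O(\varrho)$ to the norm of $\bar SQ_{\rm g}$. For the main term, Cauchy–Schwarz gives
$$\big\|\bar S\,\mathbb E[\zeta A_fU_fr_f]\big\|^2\le\big\|\bar S\,\mathbb E[\zeta A_fA_f^*]\,\bar S\big\|\cdot\big\|\mathbb E[\zeta r_f^2]\big\|_\infty .$$
By Lemma 1(c), both expectations on the right converge in norm as $\delta\to0$. We estimate their limits.

At $\delta=0$, $\mathbb E\,r_f^2$ is the density of the averaged image of $\chi^2dx$ under $f$. It vanishes outside the support of $\chi_0$. It is at most $C_Rp^*$, because $\chi^2\le C_Rp^*$ and $p^*$ is invariant. So it is bounded by a constant $C_R$ that does not depend on $\tau$.

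At $\delta=0$, the operator $\mathbb E[\zeta A_fA_f^*]$ differs by a compact operator from the quantization of $\mathbb E[\zeta a_f^2]$. This symbol is at most $C_Re^{-c\tau}$, by Lemma 8. The norm modulo compact operators of such an operator of order zero is the supremum of its homogeneous symbol [21]. Moreover, $\bar S$ is self-adjoint, has norm at most $2$, and tends strongly to zero as $\varrho\to0$. So it removes the compact part in the limit.

Taking $\tau$ large, then $\varrho$ small, and then $\delta$ small, we obtain
$$\|\bar SQ_{\rm g}\|_{\mathcal H}\le e^{-c\tau},\tag{12}$$
with $c$ independent of $R$.

*Interpolation.* We also have $\|\bar SQ_{\rm g}\|_V\le C$. By Lemma 9 and (12), $\|\bar SQ_{\rm b}\|_{\mathcal H}\le3C_2^\tau$. Put $\vartheta=\beta/\tau\le\frac12$. Then (10)–(12) give
$$\|\bar SQ_\delta^\tau\|_{\mathcal X}\le Ce^{-c\beta}+CR^{-1/4}C_2^\beta .$$
The constants here do not depend on $\beta$, $R$ or $\tau$. Choose $\beta$ large, then $R$ large, and then $\tau$ as large as desired. ∎

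**Proof of Lemma 2.** We first claim that, for each $t$,
$$\limsup_{\delta\to0}\|S(Q_\delta^t-Q_0^t)\|_V\le Ce^{-ct}.\tag{13}$$
The kernel of $S$ at $x$ is a smooth compactly supported function. By Lemma 1(c) and the Skorokhod representation, its averaged image under $f_t^\delta$ converges in $L^1$, locally uniformly in $x$. Lemma 1(a) upgrades this to convergence with weight $V$. For large $x$, Lemma 1(a) bounds the contribution to the norm by $C(e^{-ct}+1/V(x))$. This proves (13).

Take $\vartheta$ in Lemma 10 small compared with $c/\log(2C_2)$. By (10) and Lemma 9, (13) also holds in $\mathcal X$, with a smaller $c$. Similarly, Lemma 1(d) gives $\|Q_0^{t+1}-Q_0^t\|_{\mathcal X}\le Ce^{-ct}$. So for $\varphi\in\mathcal X$ with $\|\varphi\|_V<\infty$,
$$|p^*(\varphi)|\le C\|\varphi\|_{\mathcal X},\qquad\|Q_0^t\varphi-p^*(\varphi)\|_{\mathcal X}\le Ce^{-ct}\|\varphi\|_{\mathcal X}.$$

Now use the identity
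$$Q_\delta^{n\tau}=(\bar SQ_\delta^\tau)^n+\sum_{j=1}^n(\bar SQ_\delta^\tau)^{n-j}SQ_\delta^{j\tau}.$$
If $p^*(\varphi)=0$ and $\delta$ is small in terms of $n$, it gives
$$\|Q_\delta^{n\tau}\varphi\|_{\mathcal X}\le\Big(2^{-n}+C\sum_{j=1}^n2^{j-n}e^{-cj\tau}\Big)\|\varphi\|_{\mathcal X}.$$
The factor in parentheses tends to zero as $n\to\infty$. So for one fixed $n$ and all small $\delta$, the operator $Q_\delta^{n\tau}$ halves the seminorm $\|\varphi-p^*(\varphi)\|_{\mathcal X}$.

The functions in Lemma 2 have bounded $V$-norm and $\mathcal H$-norm, hence bounded $\mathcal X$-norm. Iterate, and use the boundedness of $Q_\delta$ on $\mathcal X$ for times that are not multiples of $n\tau$. ∎

## C Proof of Lemma 3

For a bounded random vector $Y$, put
$$[Y]_u=\lfloor e^uY\rfloor,\qquad H_u(Y)=H([Y]_u),\qquad D_u(Y)=du-H_u(Y),$$
where $H$ is Shannon entropy. Thus $D_u$ measures the entropy that is missing at scale $e^{-u}$.

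We often use the *counting bound*: if $\xi$ can take at most $n(\xi')$ values given $\xi'$, then $H(\xi\mid\xi')\le\mathbb E\log n(\xi')$. For $0\le u\le v$, it gives
$$-C\le D_v-D_u\le d(v-u)+C,\qquad D_u\ge-H_0-C.\tag{14}$$
For an invertible matrix $A$, it gives
$$|H_u(AY)-H_u(Y)|+\big|\log|\det A|\big|\le C+C\log\max(\|A\|,\|A^{-1}\|).\tag{15}$$
We also use $H_0(Y)\le C(1+\mathbb E|Y|^2)$.

The next lemma explains the role of the matrix logarithm. Entropy averaged over scales has a lower bound that is linear in $\log|A|$, up to a small error.

**Lemma 11.** *For every bounded $Y$, $v\ge0$ and $\ell\ge1$, there is a symmetric matrix $0\preceq\Xi\preceq I$ with*
$$\operatorname{tr}\Xi=\frac{D_{v+\ell}(Y)-D_v(Y)+O(1)}{\ell}$$
*such that, for every invertible $A$,*
$$\frac1\ell\int_v^{v+\ell}\big(H_u(AY)-H_u(Y)\big)\,du-\log|\det A|\ \ge\ -\operatorname{tr}(\Xi\log|A|)-\frac{\operatorname{tr}\big((\log|A|)^2\big)}\ell-C .$$
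*The constants depend only on $d$.*

**Proof.** Let $Z$ be an independent standard Gaussian vector, and let $\mathcal I$ denote mutual information. For every bounded $Y$, we have $\mathcal I(Y;Y+Z)=H_0(Y)+O(1)$. Indeed, both $\mathcal I(Y;Y+Z\mid[Y]_0)$ and $H([Y]_0-[Y+Z]_0)$ are bounded in terms of $d$. So we may replace $H_u(AY)$ by $\mathcal I(Y;e^uAY+Z)$, which depends on $A$ only through $|A|$.

Put
$$\Gamma(u)=e^{2u}\,\mathbb E\operatorname{Cov}(Y\mid e^uY+Z).$$
Comparison with the estimator $Y+e^{-u}Z$ shows that $0\preceq\Gamma\preceq I$. Let $\bar\Gamma$ be the average of $\Gamma$ over $[v,v+\ell]$, and set $\Xi=I-\bar\Gamma$. This matrix does not depend on $A$.

Work in an eigenbasis of $\log|A|$, with eigenvalues $a=(a_i)$. For $z\in\mathbb R^d$, let $\Phi(z)$ be the mutual information between $Y$ and the observations $(e^{z_i}Y_i+Z_i)_i$. The I-MMSE identity [17] states that
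$$\partial_i\Phi(z)=e^{2z_i}\,\mathbb E\operatorname{Var}(Y_i\mid\text{observations}).$$
In particular, $\frac d{du}\Phi(u\mathbf 1)=\operatorname{tr}\Gamma(u)$. This gives the formula for $\operatorname{tr}\Xi$.

Lowering $z_j$ for some $j\ne i$ makes an observation noisier, and so can only increase $\partial_i\Phi$. Therefore
$$\frac d{dr}\Phi(z\wedge r\mathbf 1)\ge\sum_{i:\,z_i>r}\Gamma_{ii}(r).$$
Take $z=a+u\mathbf 1$, and integrate from a level below $u$ and all the $z_i$. Subtracting the corresponding identity for $\Phi(u\mathbf 1)$ gives
$$\Phi(a+u\mathbf 1)-\Phi(u\mathbf 1)\ge\sum_i\int_0^{a_i}\Gamma_{ii}(u+r)\,dr .$$
Average over $u\in[v,v+\ell]$. A shift by $r$ changes the average of $\Gamma_{ii}$ by at most $|r|/\ell$. So the average of the right side is at least $\sum_i(a_i\bar\Gamma_{ii}-a_i^2/\ell)$. Finally, subtract $\log|\det A|=\sum_ia_i$. ∎

From now on, $\tau$ is a large integer, chosen independently of Appendix B, and
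$$\ell=\tau^2,\qquad v_0=2\tau^2 .$$
Constants written $C$ do not depend on $\tau$, $R$ or $\epsilon$.

**Lemma 12.** *Given $R,\epsilon>0$, the following holds for all large $\tau$ and all $\delta$ that are small in terms of $R,\epsilon,\tau$. For every bounded $Y$, $v\ge0$ and $z\in\mathbb R^d$, the matrix $J=Df_\tau^\delta(z)$ satisfies*
$$\frac1\ell\int_v^{v+\ell}\mathbb E\big[H_u(JY)-H_u(Y)-\log\det J\big]\,du\ \ge\ c_0\tau\,\frac{D_{v+\ell}(Y)-D_v(Y)}\ell-\epsilon\tau-C\tau\mathbf 1_{|z|>R}.$$
*Here $H_u(JY)$ is computed with $J$ held fixed.*

**Proof.** For $|z|>R$, use (14), (15) and Lemma 1(b).

Let $|z|\le R$. Write $J=J'J''$, where $J''=Df_1^\delta(z)$ and $J'$ is the Jacobian of the remaining steps at $z'=f_1^\delta(z)$.

For $\delta=0$, the laws of $z'$ with $|z|\le R$ are tight and have bounded densities. So, given $\epsilon'>0$, we can choose $\mathcal G$ in (3), depending only on $R$ and $\epsilon'$, with the following property. For large $\tau$, some open set $O'$ with compact closure in $O_{\tau-1}$ has $\mathbb P(z'\in O')>1-\epsilon'$ for all $|z|\le R$.

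By Lemma 1(b,c), for small $\delta$ we have $\mathbb P(z'\in O')\ge1-2\epsilon'$, uniformly in $z$. In addition, for every $z'\in O'$, some $G\in\mathcal G$ satisfies $\mathbb E[\log|J'G^{-1}|\mid z']\preceq-c_0\tau I$.

Condition on $f_1^\delta$. If $z'\in O'$, apply Lemma 11 to the vector $GJ''Y$ and the matrix $A=J'G^{-1}$. Since $\Xi$ does not depend on $J'$, the conditional mean of $-\operatorname{tr}(\Xi\log|A|)$ is at least $c_0\tau\operatorname{tr}\Xi$.

By (15), replacing $GJ''Y$ by $Y$ and $\det A$ by $\det J$ costs at most $C_{\mathcal G}$ in expectation. The quadratic error in Lemma 11 also has mean at most $C_{\mathcal G}$, because $\ell=\tau^2$. On the event $z'\notin O'$, use (15) instead. The total loss is at most $C\epsilon'\tau+C_{\mathcal G}$. This is at most $\epsilon\tau$ for small $\epsilon'$ and large $\tau$. ∎

For a multiple $N$ of $\ell$, put
$$\bar D(X)=\frac1N\int_{v_0}^{v_0+N}D_u(X)\,du .$$
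Let $\mu$ be the law of $f_\tau^\delta$. The next lemma allows the map to depend on the point. This will let us condition on a rare event.

**Lemma 13.** *Given $\epsilon>0$, for every large $\tau$ there are $C_*$ and $N_0$ such that the following holds for all small $\delta$ and all $N\ge N_0$. Let $(X,f)$ be a random pair with $X$ bounded. Put*
$$\kappa=\mathrm{KL}\big(\operatorname{Law}(X,f)\,\|\,\operatorname{Law}(X)\otimes\mu\big),\qquad L=1+\mathbb E|X|^2,$$
*and suppose that $\kappa<\infty$. Then*
$$\bar D(f(X))\le\Big(1-\frac{c_0\tau}N\Big)\bar D(X)+\epsilon\tau L+C_*\kappa .$$

**Proof.** Write $X'=f(X)$ and $q=[X]_0$. Let $M=M(f,q)$ be the maximum of $e$ and the suprema of $\|Df\|$, $\|(Df)^{-1}\|$ and $\|D^2f\|$ on the ball of radius $10d$ about $q$.

The image under $f$ of the unit ball about $X$ contains the ball of radius $1/M$ about $X'$. Since $f$ is injective, it is therefore $CM$-bi-Lipschitz on the unit cell of $X$. Under the product law $\operatorname{Law}(X)\otimes\mu$, Sobolev embedding and Lemma 1(b) give $\mathbb EM^2\le Ce^{C\tau}$. Hence $\mathbb E(\log M)^2\le C\tau^2$ under that law.

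For $u\ge v_0$, define a functional of the joint law of $(X,f)$ by
$$\Theta_u=\big[H_u(X'\mid f,q)-H_u(X\mid f,q)\big]-\big[H_{v_0}(X'\mid f,q)-dv_0\big].$$
For every joint law, the counting bound gives
$$|\Theta_u|\le C\,\mathbb E(v_0+\log M).\tag{16}$$

Conditioning reduces $H([X']_u\mid[X']_{v_0})$, so
$$H_u(X')\ge H_{v_0}(X')+H_u(X'\mid f,q)-H_{v_0}(X'\mid f,q)-C .$$
Also, $\mathcal I(X;f)\le\kappa$, so $H_u(X\mid f,q)\ge H_u(X)-\kappa-H_0(X)$. Together these give
$$H_u(X')-H_u(X)\ge\Theta_u-D_{v_0}(X')-\kappa-CL .\tag{17}$$

*Step 1: the second bracket, under the product law.* Apply Gibbs' inequality, using as reference measure the image under $f$ of the uniform law on the ball that defines $M$.

Suppose that $M^4\le e^{v_0}$. The preimage of the level-$v_0$ cell of $X'$ then lies within $CMe^{-v_0}$ of $X$, and $\log\det Df$ varies there by at most $C$. So that cell has reference mass at least $ce^{-dv_0}/\det Df(X)$.

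If $M^4>e^{v_0}$, use the counting bound. This costs at most $C\,\mathbb E[\log M;\ M^4>e^{v_0}]\le C$. Therefore
$$H_{v_0}(X'\mid f,q)-dv_0\le\mathbb E\log\det Df(X)+C .$$

*Step 2: the first bracket, under the product law.* Let $v\ge v_0$ and $u\in[v,v+\ell]$, and put $z=e^{-v}[X]_v$. By the chain rule and the independence of $X$ and $f$, the first bracket is at least
$$H_u(X'\mid f,z)-H_u(X\mid z)-H\big(z\mid[X']_u,f,q\big)-C .$$
The last entropy is at most $C+d\,\mathbb E(\log M-(u-v))^+$. Its average over $u$ is at most $C+C\,\mathbb E(\log M)^2/\ell\le C$.

Next,
$$|f(X)-f(z)-Df(z)(X-z)|\le CMe^{-2v}.$$
So replacing $X'$ by $Df(z)X$ changes $H_u(X'\mid f,z)$ by at most $C+d\,\mathbb E\log^+(Me^{\ell-v_0})\le C$. Replacing $\log\det Df(X)$ by $\log\det Df(z)$ in Step 1 costs at most $Ce^{-v}\mathbb EM^2\le C$.

Now apply Lemma 12 to the conditional law of $X$ given $z$, and average over $z$. The average of $D_{v+\ell}-D_v$ over these conditional laws is $D_{v+\ell}(X)-D_v(X)+O(1)$. Sum over $v=v_0,v_0+\ell,\dots,v_0+N-\ell$. Under the product law, this gives
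$$\frac1N\int_{v_0}^{v_0+N}\Theta_u\,du\ge\frac{c_0\tau}N\big(D_{v_0+N}(X)-D_{v_0}(X)\big)-\epsilon\tau-\frac{C\tau L}{R^2}-C .\tag{18}$$

*Step 3: return to the joint law.* The weighted Pinsker inequality [7] states that, for $\phi\ge0$ and $\kappa=\mathrm{KL}(\nu\|\nu')$,
$$\int\phi\,d|\nu-\nu'|\le\Big(\frac32+\log\int e^{2\phi}d\nu'\Big)\Big(\sqrt\kappa+\frac\kappa2\Big).$$
Take $\nu$ to be the joint law and $\nu'$ the product law. For a constant $C_*$ depending on $\tau$,
$$\int(v_0+\log M)\,d|\nu-\nu'|\le1+C_*\kappa .\tag{19}$$

Write $\nu$ and $\nu'$ as mixtures of their common part and their respective remainders. A conditional entropy under a two-component mixture differs from the mixture of the conditional entropies by at most $\log2$. By (16) and (19), the values of $\Theta_u$ under $\nu$ and $\nu'$ differ by at most $C+CC_*\kappa$.

*Step 4: the coarse scale.* By Lemma 1(c,d), for small $\delta$ and $|x|^2\le v_0$, the law of $f_\tau^\delta(x)$ gives mass at most $Ce^{-dv_0}$ to every cell of level $v_0$. So the law of $X'$ has this property after removing mass at most $L/v_0+\|\nu-\nu'\|_{TV}$. Concavity of entropy and (19) give
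$$D_{v_0}(X')\le CL+CC_*\kappa .$$

Finally, (14) gives $D_{v_0+N}(X)-D_{v_0}(X)\ge\bar D(X)-dv_0-C$. Average (17) over $u$ and insert (18) and Steps 3 and 4. Take $R$ large, then $\tau$ large, and then $N_0$ large. Renaming $\epsilon$ and $C_*$ gives the lemma. ∎

**Proof of Lemma 3.** We will choose $K_1$, $\epsilon$, $\tau$ and $\epsilon_1$, in that order. Let $N$ be the largest multiple of $\ell$ with $u':=v_0+N\le u$. For large $u$, the set $A$ is covered by at most $e^{(d-\gamma/2)u'}$ cells of level $u'$. Put $n=\lceil K_1N/\tau\rceil$.

Let $X_0=x$ and $X_{i+1}=g_i(X_i)$, where the $g_i$ are independent with law $\mu$. We claim that, for large $N$,
$$|x|^2\le\epsilon_1N\quad\Longrightarrow\quad\mathbb P(X_n\in A)\le e^{-\epsilon_1N}.\tag{20}$$

Suppose not, and condition on the event $\{X_n\in A\}$. The conditioned sequence of maps has relative entropy at most $\epsilon_1N$ with respect to $\mu^{\otimes n}$. Let $\kappa_i$ and $L_i$ be the quantities of Lemma 13 for $(X_i,g_i)$ under the conditioned law. The chain rule and convexity of relative entropy give $\sum_i\kappa_i\le\epsilon_1N$.

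For large $\tau$, the variational inequality for relative entropy and Lemma 1(a) give
$$L_{i+1}\le\tfrac12L_i+C+C\kappa_i .$$
Hence $\sum_{i<n}L_i\le C(n+\epsilon_1N)$ and $L_n\le C(1+\epsilon_1N)$.

We have $\bar D(X_0)\le2dN$. Iterating Lemma 13 therefore gives
$$\frac{\bar D(X_n)}N\le2de^{-c_0K_1}+C\epsilon K_1+(C\epsilon\tau+C_*)\,\epsilon_1 .$$
On the other hand, $X_n\in A$ under the conditioned law, so $D_{u'}(X_n)\ge\gamma N/2$. By (14), for $0\le v\le u'$,
$$D_v(X_n)\ge\big(\gamma N/2-d(u'-v)\big)^+-CL_n .$$
Integrating over $v\in[v_0,u']$ gives
$$\frac{\bar D(X_n)}N\ge\frac{\gamma^2}{8d}-C\epsilon_1-\frac CN .$$
Choose $K_1$ large, then $\epsilon$ small, then $\tau$ as in Lemma 13, and then $\epsilon_1$ small. The two bounds contradict each other for all large $N$. This proves (20).

Apply (20) to the last $n\tau\lfloor1/\delta\rfloor$ steps of the original chain. If $K$ is large, they begin at a time $j\ge k/2$ for which Lemma 1(a) gives $\mathbb Ee^{a_0|x_j|^2}\le C$. Therefore
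$$\mathbb P(x_k\in A)\le e^{-\epsilon_1N}+Ce^{-a_0\epsilon_1N}\le e^{-cu}$$
for $u\ge K$, after enlarging $K$. None of these constants depends on $\delta$. ∎
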